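\documentclass[11pt]{article}

\usepackage[margin=1in]{geometry}
\usepackage{amsmath,amssymb,amsthm}
\usepackage[round]{natbib}
\usepackage[hidelinks]{hyperref}

\newcommand{\E}{\mathbb{E}}
\newcommand{\Pp}{\mathbb{P}}
\newcommand{\R}{\mathbb{R}}
\newcommand{\M}{\mathbb{M}}
\newcommand{\ee}{\mathbf{e}}
\newcommand{\Var}{\operatorname{Var}}
\newcommand{\Cov}{\operatorname{Cov}}
\newcommand{\KL}{\operatorname{KL}}
\newcommand{\tr}{\operatorname{tr}}
\newcommand{\logit}{\operatorname{logit}}
\newcommand{\TV}{d_{\mathrm{TV}}}
\newcommand{\pb}{\bar p}
\newcommand{\Qc}{Q^{\circ}}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{proposition}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\theoremstyle{definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{definition}[theorem]{Definition}
\theoremstyle{remark}
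\newtheorem{remark}[theorem]{Remark}

\title{\bf The Likelihood of Aggregated Relational Data\\ from One Network}
\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
Aggregated relational data (ARD) from an undirected network are dependent,
because a tie between two respondents is counted by both. We determine the
joint law of the counts when dyads are independent with arbitrary
probabilities of a common order. Up to a relative error that vanishes in
probability, it is the product of the marginal laws times one explicit
Gaussian factor. This holds at every density from bounded degree to dense,
for a sample of any fixed share and, after conditioning on the counting
identities, for a census. The network law is therefore mutually contiguous
with this independent-respondent law, and limit distributions of arbitrary
statistics can be computed from it. We deduce that one survey can separate
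two probability matrices if and only if an explicit distance between the
means and variances of their counts diverges. A finite inequality shows that
the dependence among $m$ respondents answering $K$ questions in a population
of size $n$ is negligible exactly when $mK=o(n)$. With one group, the census
theorem extends the McKay--Wormald binomial model for typical degree sequences
to inhomogeneous random graphs.
\end{abstract}

\section{Introduction}

An ARD survey asks each respondent how many ties they have to each of several
groups. Likelihood methods for these data multiply one term per respondent
\citep{zheng2006,mccormick2015,breza2020}. In a closed population this product
is not the law of the data, even when all node attributes are held fixed.
Every pair of respondents shares a dyad, and the true likelihood is a weighted
sum over all graphs compatible with the reported counts.

\citet{tseng2026a} meets this difficulty when testing an additive-activity
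model. The null sign restriction obtained there is exact for arbitrary
activities. Turning it into a test on one network, however, requires either
discarding most respondent pairs or a cumulant analysis tailored to one
statistic and a smooth activity array. The same paper asks which implications
of a network model survive aggregation. Both issues concern the joint law of
the whole table of counts.

We identify that law. Let $Z$ be the vector of standardized counts and
$\Sigma$ its correlation matrix. For a respondent sample, we show that
\begin{equation}
\Pp(Y=y)\approx
\prod_{i,k}\Pp(Y_{ik}=y_{ik})\times
\frac{\exp\{\tfrac12z^\top(I-\Sigma^{-1})z\}}{(\det\Sigma)^{1/2}},
\label{eq:intro}
\end{equation}
and that the logarithm of the last factor is bounded in probability. A
parallel formula holds for a census. The dimension of $Y$ is of order $n$, and
its entries need not be close to normal, since their means may stay bounded.
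No additive, low-rank, block or smooth structure is imposed on the dyad
probabilities.

Formula \eqref{eq:intro} reduces one-network inference for any statistic to a
calculation with independent respondents. It also settles which differences
between two probability matrices a survey can detect consistently. Only the
mean and the variance of each count matter.

\paragraph{Design conditions.}
Dyads are independent given node attributes, and respondents are chosen
independently of the graph. The finite bound allows arbitrary probabilities
and any number of groups. The sampled likelihood theorem requires a fixed
share of the variance of each count to come from ties to nonrespondents. The
census theorem and the applications use a fixed number of large groups and
dyad probabilities that are within constant factors of each other and bounded
away from one.

Section~\ref{sec:experiment} sets up the experiment.
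Section~\ref{sec:finite} gives the finite bound and its sharpness.
Sections~\ref{sec:sample} and~\ref{sec:census} give the likelihood for a
sample and for a census. Section~\ref{sec:inference} transfers inference from
independent respondents to one network, and Section~\ref{sec:survive}
characterizes the detectable differences. Proofs are in the appendices.

\section{Observable ARD Experiment and Reference Law}
\label{sec:experiment}

The population $\{1,\ldots,n\}$ is partitioned into groups $G_1,\ldots,G_K$,
and $g(i)$ is the group of node $i$. The network is undirected and has no
loops. Its dyads $A_{ij}$, $i<j$, are independent Bernoulli variables with
means $p_{ij}$ and variances $v_{ij}=p_{ij}(1-p_{ij})$. The set $\mathcal R$
of $m$ respondents is fixed; a graph-independent random sample is handled by
conditioning on it.

A \emph{cell} is a pair $c=(i,k)$. Its count and standardized count are
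\[
Y_c=\sum_{j\in G_k}A_{ij},\qquad
Z_c=\frac{Y_c-\mu_c}{\sqrt{V_c}},\qquad
\mu_c=\E Y_c,\quad V_c=\Var Y_c.
\]
Deterministic dyads and deterministic cells are discarded. The survey reveals
$Y_c$ for the cells with $i\in\mathcal R$. Let $P$ be their joint law and $Q$
the product of their exact marginal laws. The cells of one respondent use
disjoint dyads, so $Q$ is also the law obtained by making the respondents
independent.

Under $P$, the covariance matrix of $Z$ is $\Sigma=I+\Gamma$. For distinct
respondents $i,j$,
\[
\Gamma_{cc'}=\frac{v_{ij}}{\sqrt{V_cV_{c'}}},\qquad
c=(i,g(j)),\quad c'=(j,g(i)),
\]
and every other entry of $\Gamma$ is zero. In a census, $m=n$, the counts lie
in the set $\mathcal L$ defined by the identities
\[
\sum_{i\in G_k}Y_{(i,l)}=\sum_{j\in G_l}Y_{(j,k)}\quad(k\ne l),
\qquad
\sum_{i\in G_k}Y_{(i,k)}\ \text{is even}.
\]

\begin{definition}[Reference law and Gaussian factor]
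Put $\Qc=Q(\cdot\mid\mathcal L)$ for a census and $\Qc=Q$ for a sample. Let
$\Pi$ be the orthogonal projection onto the range of $\Sigma$, let $\Sigma^+$
be the pseudoinverse, and let $\det_+\Sigma$ be the product of the nonzero
eigenvalues. Define
\[
\Phi=({\textstyle\det_+}\Sigma)^{-1/2}
\exp\{\tfrac12Z^\top(\Pi-\Sigma^+)Z\}.
\]
This is the density of $N(0,\Sigma)$ relative to $N(0,\Pi)$, evaluated at $Z$.
\end{definition}

We write $\KL$ for Kullback--Leibler divergence and
$\TV(P,Q)=\|P-Q\|_1/2$. The letters $C$ and $c_0$ denote positive constants
that may change from line to line. They depend only on the constant $\kappa$
in the assumption in force, and on $K$ when $K$ is fixed.

\section{A Finite Bound on Network Dependence}
\label{sec:finite}

For an observed cell $c=(i,k)$, put
\[
W_c=\sum_{j\in G_k\setminus\mathcal R}v_{ij},\qquad
\pb_c=\max_{j\in G_k}p_{ij},\qquad
b=\min_c\frac{W_c}{\pb_c}.
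\]
The \emph{buffer} $b$ is the smallest effective number of nonrespondents
covered by an answer.

\begin{theorem}[Finite dependence bound]
\label{thm:finite}
For arbitrary dyad probabilities, groups and respondents with $b\ge4$,
\[
\KL(P\|Q)\le\frac{10m^2}{b^2}.
\]
Consequently, every event $E$ with $Q(E)\le\alpha<1$ satisfies
\[
P(E)\le\min\left\{\alpha+\frac{\sqrt5\,m}{b},\
\frac{10m^2/b^2+\log2}{\log(1/\alpha)}\right\}.
\]
\end{theorem}

\paragraph{Proof sketch.}
Reveal the cells one at a time. A shared dyad is masked in each of its two
cells by ties to nonrespondents, and each masking contributes a factor $1/b$.
A trace inequality, valid for all Bernoulli probabilities, controls the joint
effect of several shared dyads. See Appendix~\ref{app:finite}.

\begin{proposition}[Independence threshold]
\label{prop:threshold}
Fix $\kappa>0$, and let $m\ge2$ and $n/K\to\infty$. Suppose that every group
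has between $\kappa n/K$ and $n/(\kappa K)$ members, of whom at least a
fraction $\kappa$ are nonrespondents. Suppose also that
$\kappa\pb\le p_{ij}\le\pb\le1-\kappa$ and $n\pb/K\ge\kappa$. Then
\[
\TV(P,Q)\to0\iff mK/n\to0,\qquad
\TV(P,Q)\to1\iff mK/n\to\infty.
\]
\end{proposition}

A fixed questionnaire given to a fixed share of the population, as in
\citet{tseng2026a}, lies between these two regimes. The dependence is then
bounded but does not vanish. The next two sections compute it.

\begin{remark}[Other questionnaires]
Answers about overlapping or nonexhaustive groups are functions of the
respondent's counts over the atoms that those groups generate.
Theorem~\ref{thm:finite} and the contiguity statements below pass to such
answers when the atoms satisfy the hypotheses.
\end{remark}

\section{Sampled-Respondent Likelihood}
\label{sec:sample}

\begin{assumption}[Buffered sample]
\label{ass:buffer}
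The buffer satisfies $b\ge12$, and $W_c\ge\kappa\max(1,V_c)$ for every
observed cell, where $\kappa>0$ is fixed.
\end{assumption}

This allows zero probabilities, very unequal degrees and growing $K$. It
implies $\Pi=I$.

\begin{theorem}[Likelihood for a sample]
\label{thm:sample}
Under Assumption~\ref{ass:buffer},
\[
\E_P\left|\log\frac{dP}{dQ}-\log\Phi\right|
\le C\left(\frac{mK}{b^{3/2}}+\frac{\sqrt{mK}}{b}\right).
\]
The same bound holds for $|\KL(P\|Q)+\frac12\log\det\Sigma|$. If $b\to\infty$
and $mK=O(b)$, then under both $P$ and $Q$,
\[
\log\frac{dP}{dQ}=\log\Phi+O_p(b^{-1/2}),\qquad \log\Phi=O_p(1).
\]
\end{theorem}

\paragraph{Proof outline.}
Two dyad configurations with the same observed counts give every statistic
the same value. This yields exact linear relations among the coefficients of
its orthogonal expansion. The relations imply that, given the earlier cells,
the next count has its marginal law tilted by the best \emph{linear}
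predictor, up to a divergence of order $b^{-2}$. The tilts multiply to $\Phi$.
See Appendix~\ref{app:sample}.

\begin{remark}[Size of the dependence]
With equal dyad probabilities, fixed $K$ and respondent share $\rho$ in every
group, the eigenvalues of $\Sigma$ are explicit and
\[
\KL(P\|Q)\longrightarrow
\frac K2\{\rho-\log(1+\rho)\}-\frac{K(K-1)}4\log(1-\rho^2).
\]
For three groups, the limit is $0.27$ at $\rho=0.35$ and $0.86$ at
$\rho=0.60$. These values measure the dependence in the entire survey.
\end{remark}

\section{Census Likelihood}
\label{sec:census}

A census has no nonrespondents to mask the shared dyads, and its counts obey
the identities defining $\mathcal L$. The main theorem shows that these
identities are the only new feature.

\begin{assumption}[Regular array]
\label{ass:regular}
The constants $K\ge1$ and $\kappa>0$ are fixed, and $|G_k|\ge\kappa n$ for all
$k$. For some $\pb=\pb_n$ with $n\pb\ge\kappa$,
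\[
\kappa\pb\le p_{ij}\le\pb\le1-\kappa\qquad(i\ne j).
\]
The survey is either a census or a sample that leaves at least $\kappa n$
nonrespondents in every group.
\end{assumption}

\begin{theorem}[One-network likelihood]
\label{thm:main}
Under Assumption~\ref{ass:regular}, and under both $P$ and $\Qc$,
\[
\log\frac{dP}{d\Qc}=\log\Phi+O_p(\varepsilon_n),\qquad \log\Phi=O_p(1),
\]
where $\varepsilon_n=n^{-1/2}$ for a sample and $\varepsilon_n=n^{-1/6}$ for a
census. In particular, $P$ and $\Qc$ are mutually contiguous.
\end{theorem}

The theorem applies to every sequence of admissible arrays, so its conclusions
are uniform over them.

\paragraph{Proof outline.}
The sample case follows from Theorem~\ref{thm:sample}. In a census, the cells
not yet revealed serve as the buffer until about $n^{1/3}$ cells remain. We
then show that the earlier counts are almost insensitive to the values of the
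remaining counts, as long as the identities are respected. A monotone coupling
adds ties at dispersed locations, and a switching argument shows that their
locations cannot be detected. See Appendix~\ref{app:census}.

\begin{remark}[Degree sequences]
For a census with $K=1$, $Y$ is the degree sequence of an inhomogeneous random
graph, and $\Qc$ makes the degrees independent subject to an even sum. When
all $p_{ij}$ are equal, $\Phi$ asymptotically just doubles the variance of the
total. This is the binomial model of \citet{mckay1997}.
\end{remark}

\section{One-Network Inference}
\label{sec:inference}

\begin{corollary}[Transfer principle]
\label{cor:transfer}
Under Assumption~\ref{ass:regular}:
\begin{enumerate}
\item[(i)] For every $\epsilon>0$ there is $\delta>0$ such that, for all large
$n$, all admissible arrays and all events $E$, $\Qc(E)\le\delta$ implies
$P(E)\le\epsilon$, and $P(E)\le\delta$ implies $\Qc(E)\le\epsilon$.
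\item[(ii)] If $(U_n,\log\Phi)\Rightarrow(U,\Lambda)$ under $\Qc$, then
$\E_Ph(U_n)\to\E\{h(U)e^\Lambda\}$ for every bounded continuous $h$.
\end{enumerate}
\end{corollary}

By part (i), any model whose probability matrices are admissible has the same
consistent tests and the same rates of convergence in probability under $P$ as
under $\Qc$. This includes composite hypotheses and random latent variables.
Impossibility results transfer as well as guarantees.

For normal limits, part (ii) becomes a variance correction. Let
$\gamma_{j,n}$ be the eigenvalues of $\Gamma$ in decreasing order of
magnitude, with orthonormal eigenvectors $u_{j,n}$. Consider the condition
\begin{equation}
\lim_{r\to\infty}\limsup_n\sum_{j>r}\gamma_{j,n}^2=0.
\label{eq:compact}
\end{equation}
It holds whenever $p_{ij}/\pb$ is a uniformly Lipschitz function of node
attributes in a fixed bounded subset of a Euclidean space. The additive-logit
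model with arbitrary bounded activities is an example.

\begin{corollary}[Normal statistics]
\label{cor:normal}
Consider a sample satisfying Assumption~\ref{ass:regular} and
\eqref{eq:compact}, along a sequence on which $\gamma_{j,n}\to\gamma_j$.
Suppose that under $Q$, the statistic $U_n$ and any finitely many of the forms
$u_{j,n}^\top Z$ with $\gamma_j\ne0$ have a centered jointly normal limit, in
which $U_n$ has variance one and covariances $\theta_j$ with the forms. Then
under $P$,
\[
U_n\Rightarrow N\Bigl(0,\ 1+\sum_j\gamma_j\theta_j^2\Bigr).
\]
The limiting variance lies in $[1-\rho,1+\rho]$, where
$\rho=\limsup_n\max_c(1-W_c/V_c)$.
\end{corollary}

Under Bernoulli or simple random sampling, Hoeffding's inequality shows that
$\rho$ is the limiting respondent share. Multiplying an independent-respondent
standard error by $\sqrt{1+\rho}$ is then conservative for every statistic
covered by the corollary. The grand total of the counts attains this factor.
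The hypothesis involves independent respondents only, and the statistic may be
discontinuous, as degree-matched sign sums are.

\section{What Survives Aggregation}
\label{sec:survive}

Let $p$ and $p'$ be two probability matrices for the same groups and
respondents. Define
\[
\mathcal D_n=\sum_{c\ \mathrm{observed}}
\left\{\frac{(\mu_c-\mu_c')^2}{V_c}+\frac{(V_c-V_c')^2}{V_c^2}\right\}.
\]

\begin{theorem}[Mean--variance dichotomy]
\label{thm:dichotomy}
Let $p$ and $p'$ satisfy Assumption~\ref{ass:regular} with the same $\pb$, and
let $P$ and $P'$ be their ARD laws. If $\mathcal D_n\to\infty$, then
$\TV(P,P')\to1$. If $\mathcal D_n$ is bounded, then $P$ and $P'$ are mutually
contiguous. Thus a consistent test between them exists if and only if
$\mathcal D_n\to\infty$.
\end{theorem}

\paragraph{Proof outline.}
When $\mathcal D_n$ diverges, a linear or quadratic statistic separates the
laws. Otherwise Theorem~\ref{thm:main} reduces the comparison to the marginal
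laws, whose cumulants beyond the second contribute only $O(1/n)$ per cell. See
Appendix~\ref{app:consequences}.

\medskip
The matrices enter $\mathcal D_n$ only through the sums
$\sum_{j\in G_k}p_{ij}$ and $\sum_{j\in G_k}p_{ij}^2$. For example, let signs
$x_i=\pm1$ be balanced within every group and put
$p^\pm_{ij}=\pb(2\pm x_ix_j)/3$. The expected triangle counts are
asymptotically in the ratio $9:7$, but $\mathcal D_n=O(\pb)$. Even a census
therefore cannot consistently tell this homophilous network from the
heterophilous one, at any admissible density.

For a rank-one residual, compare $\logit p_{ij}=\theta x_ix_j$ with
$\theta=0$, where $|\theta|\le1$, the signs are known and $m\asymp n$. If some
group has a sign imbalance of order $n$, the detection boundary is
$|\theta|\asymp n^{-1}$. If all groups are balanced, only the variances carry
enough information, and the boundary is $|\theta|\asymp n^{-1/4}$.

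\section{Related Work}

Product likelihoods are standard in model-based ARD analysis
\citep{zheng2006,mccormick2015,breza2020}, and \citet{breza2023} prove
consistency results for several model classes. Shared dyads have been handled
separately in particular problems. \citet{tseng2026a} calibrates a
degree-matched sign statistic. \citet{davison2026} find the exact-recovery
threshold for degree-corrected block models at logarithmic degree. The closest
ARD work is \citet{tseng2026b}, which compares full census laws in a dense
two-community model and shows that a fixed balanced questionnaire cannot
recover its link probabilities. That paper also expands a likelihood through
projections onto sums, using the symmetry of the model, and it covers growing
$K$, which our census theorem does not. Theorem~\ref{thm:dichotomy} treats all
pairs of regular matrices at all densities.

For equal edge probabilities, the approximation of the degree sequence by
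nearly independent binomials is due to \citet{mckay1997} and was completed for
all densities by \citet{liebenau2024}. Bipartite versions are due to
\citet{mckay2016} and \citet{liebenau2023}. \citet{barvinok2013} and
\citet{isaev2018} count dense graphs with irregular degrees. These enumeration
results are pointwise and reach atypical sequences, so they are stronger than
ours where they apply. They give degree laws when the graph is uniform given
its degrees, as in the additive-logit model. That property fails for a general
probability matrix, for which \citet{lin2012} give normal and Poisson
approximations to degree counts. We know of no earlier approximation to the
whole degree sequence that covers unstructured probabilities at all densities.

Several tools are borrowed. The coupling in Lemma~\ref{lem:coupling} is that
of \citet{broman2012}. Lemma~\ref{lem:contract} uses the tensorization of
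maximal correlation \citep{witsenhausen1975}, and for equal probabilities its
input follows from \citet{dembo2001}. Switchings are a standard device in
graph enumeration; here they act on expansion coefficients.

\section{Discussion}

The dependence that one network induces among ARD responses is described
asymptotically by the correlation matrix of the counts, together with the
counting identities in a census. With a fixed questionnaire it can change
variances and limiting distributions. It cannot change which hypotheses are
consistently testable or how fast parameters can be estimated.

The approximation concerns typical data under the stated probabilities, and
under contiguous alternatives. It is not uniform over all tables. The exponent
$1/6$ is not claimed to be optimal. Censuses with very unequal probabilities,
reporting error and strategic dependence among dyads are outside these
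results. Finally, $Q$ uses the exact marginal laws, and replacing them by
Poisson laws is a separate approximation.

\appendix

\section{Proof of the Finite Bound}
\label{app:finite}

The \emph{cell graph} has all cells, observed or not, as its vertices. The
dyad $\{i,j\}$ is an edge joining $(i,g(j))$ to $(j,g(i))$. This graph is
simple, and $Y_c=\sum_{e\ni c}A_e$. In Appendices
\ref{app:finite}--\ref{app:census}, the letters $i,j,k,l$ also denote cells.
For a set $S$ of cells, $P_S$ is the law of $Y_S$ and $Q_S$ is the product of
its marginals.

Put $\xi_e=(A_e-p_e)/\sqrt{v_e}$ and $\xi_D=\prod_{e\in D}\xi_e$. These
products form an orthonormal basis for functions $F$ of the dyads. Write
\[
\widehat F(D)=\E F\xi_D,\qquad
d_D=\widehat F(D)\prod_{e\in D}v_e^{-1/2},
\qquad\text{so that}\quad
F=\sum_Dd_D\prod_{e\in D}(A_e-p_e).
\]
Unsubscripted norms are $L^2$, Euclidean or operator norms.

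The first two lemmas concern a sum $X$ of $N$ independent nondegenerate
Bernoulli variables with odds $o_e$. Given $X=x$, the set of successes has law
$\pi_x(B)\propto\prod_{e\in B}o_e$.

\begin{lemma}[Adding one success]
\label{lem:coupling}
Let $x<N$ and $B\sim\pi_x$. There is a random $J\notin B$ such that
$B\cup\{J\}\sim\pi_{x+1}$ and
\[
\Pp(J=e\mid B)\le\frac{\max_fo_f}{\min_fo_f}\cdot\frac1{N-x}.
\]
\end{lemma}

\begin{proof}
Draw $B'\sim\pi_{x+1}$ independently, and take $J$ uniform on
$B'\setminus B$. The involution
$(B,B',J)\mapsto(B'\setminus\{J\},B\cup\{J\},J)$ preserves the product of the
odds and the size of $B'\setminus B$. It therefore preserves probability,
which proves the first claim. For $e,f\notin B$, exchanging $e$ and $f$ in
$B'$ gives $\Pp(J=e\mid B)\le\max(1,o_e/o_f)\Pp(J=f\mid B)$. Sum over $f$.
\end{proof}

\begin{lemma}[Trace bound]
\label{lem:trace}
For all success probabilities,
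$\sum_{D\ne\varnothing}2^{-|D|}\|\E(\xi_D\mid X)\|^2\le2$.
\end{lemma}

\begin{proof}
Obtain $X'$ by redrawing each variable independently with probability $1/2$.
Then $\Pp(X=X'=x)=\sum_D2^{-|D|}\{\E(\xi_D;X=x)\}^2$. Hence the sum in the
lemma, with the term $D=\varnothing$ included, equals
$\sum_x\Pp(X'=x\mid X=x)$. We must bound this by three.

Lemma~\ref{lem:coupling} gives a chain $B_0\subset\cdots\subset B_N$ with
$B_x\sim\pi_x$. Let $B'$ be the success set of an independent unconditioned
copy, which supplies the redrawn values. Put $u_x=|B_x\setminus B'|$ and
$w_x=|B'\setminus B_x|$. Given these sets, the total stays at $x$ with
probability
\[
2^{-u_x-w_x}\sum_r\binom{u_x}r\binom{w_x}r
=2^{-u_x-w_x}\binom{u_x+w_x}{u_x}.
\]
This is the probability that a fair walk from the origin, with steps $(1,0)$
and $(0,1)$, visits $(u_x,w_x)$.

When $x$ increases by one, either $u_x$ rises by one or $w_x$ falls by one.
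The points are thus distinct and form a descending staircase. Any two of them
visited by the walk share a row or a column, so all visited points lie on one
horizontal or vertical line. Their number is at most one plus the length of
the straight run that starts at the first visit. That run has mean two.
\end{proof}

\begin{lemma}[Switching]
\label{lem:switch}
Let $F$ be invariant under exchanging $A_e$ and $A_f$ for every $f$ in a set
$\mathcal P$. Suppose these edges, including $e$, have probabilities at most
$p_*\le1$. Put $w=\sum_{f\in\mathcal P}v_f$ and
$\phi=w^{-1}\sum_{f\in\mathcal P}v_fd_f$. Then
\begin{equation}
v_e(d_e-\phi)^2\le\frac{p_*^2}{w}
\sum_{f\in\mathcal P\setminus\{e\}}\widehat F(e,f)^2,
\qquad
\widehat F(e)^2\le\frac{2p_*}{w}\|F\|^2.
\label{eq:switch}
\end{equation}
\end{lemma}

\begin{proof}
Average over all edges other than $e$ and $f$, and equate the values at
$(1,0)$ and $(0,1)$. This gives $d_e-d_f=(p_f-p_e)d_{\{e,f\}}$. Jensen's
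inequality with weights $v_f/w$ proves the first bound. It also gives
$v_e\phi^2\le(v_e/w)\sum_f\widehat F(f)^2$. By Cauchy--Schwarz and Parseval,
$\widehat F(e)^2\le w^{-1}(v_e+p_*^2)\|F\|^2$.
\end{proof}

Fix a set $S$ of cells and a cell $c\notin S$. Let $\mathcal N$ be the set of
edges from $c$ to $S$. An edge from $j\in S$ to a cell outside $S\cup\{c\}$ is
called \emph{private} to $j$.

\begin{lemma}[Contraction]
\label{lem:contract}
For each $j\in S$, let $\mathcal P_j$ be a set of edges private to $j$ with
total variance at least $2\pb_j/\eta$. For all real coefficients $h_D$ and all
functions $F$ of $Y_S$,
\begin{align}
\Bigl\|\sum_{D\subseteq\mathcal N}h_D\E(\xi_D\mid Y_S)\Bigr\|^2
&\le\sum_{D\subseteq\mathcal N}\eta^{|D|}h_D^2,\label{eq:contract}\\
\sum_{D\subseteq\mathcal N}\sum_{D'}\eta^{-|D|}\widehat F(D\cup D')^2
&\le\|F\|^2,\label{eq:bessel}
\end{align}
where $D'$ ranges over edge sets disjoint from
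$\mathcal N\cup\bigcup_j\mathcal P_j$.
\end{lemma}

\begin{proof}
Let $\mathcal F$ be generated by the sums $A_{cj}+\sum_{f\in\mathcal P_j}A_f$,
$cj\in\mathcal N$, and by all edges that appear in none of these sums. Then
$Y_S$ is $\mathcal F$-measurable. The variables
$\sigma_e=\E(\xi_e\mid\mathcal F)$, $e\in\mathcal N$, are centered, and are
independent of each other and of the edges outside the sums. By the second
bound in \eqref{eq:switch} and duality, their variances are at most $\eta$.
Hence the functions
$\E(\xi_{D\cup D'}\mid\mathcal F)=\xi_{D'}\prod_{e\in D}\sigma_e$ are
orthogonal, with squared norms at most $\eta^{|D|}$. Jensen's inequality gives
\eqref{eq:contract}, and Bessel's inequality gives \eqref{eq:bessel}.
\end{proof}

Given the edges in $\mathcal N$, the variables $Y_c$ and $Y_S$ are
independent. Expanding the conditional probability of $\{Y_c=x\}$ given these
edges shows that
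\begin{equation}
L_c(x,y):=\frac{\Pp(Y_c=x\mid Y_S=y)}{\Pp(Y_c=x)}
=\sum_{D\subseteq\mathcal N}\alpha_D(x)\,\E(\xi_D\mid Y_S=y),
\label{eq:Lc}
\end{equation}
where $\alpha_D=\E(\xi_D\mid Y_c)$. We write $\|\cdot\|_\otimes$ and
$\E_\otimes$ for the norm and expectation under $Q_c\otimes P_S$.

\begin{proof}[Proof of Theorem~\ref{thm:finite}]
We prove a slightly more general statement. Let $T$ be a set of cells spanning
$e(T)$ edges. Suppose that for every $j\in T$, the edges from $j$ that leave
$T$ have total variance at least $b\pb_j$, with $b\ge4$. Then
\begin{equation}
\KL(P_T\|Q_T)\le20\,e(T)/b^2.
\label{eq:general}
\end{equation}
Order $T$, fix $c\in T$, and let $S$ be the set of earlier cells. Put
$\eta=2/b\le1/2$. Lemma~\ref{lem:switch} gives $\|\alpha_e\|^2\le\eta$, and
Lemma~\ref{lem:trace} gives
\begin{equation}
\sum_{|D|\ge2}\eta^{|D|}\|\alpha_D\|^2\le8\eta^2.
\label{eq:high}
\end{equation}
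The terms with $|D|\ge2$ occur in \eqref{eq:Lc} only if $|\mathcal N|\ge2$.
Applying \eqref{eq:contract} for each fixed $x$, we obtain
$\|L_c-1\|_\otimes^2\le5|\mathcal N|\eta^2$. This chi-square divergence bounds
the mutual information between $Y_c$ and $Y_S$. The chain rule now gives
\eqref{eq:general}.

The observed cells span at most $\binom m2$ edges, which proves the divergence
bound. The two event bounds follow from Pinsker's inequality and from data
processing applied to the indicator of $E$.
\end{proof}

\section{Linear Prediction and the Sampled Likelihood}
\label{app:sample}

\subsection{Moments and the independence threshold}

For a vector $a$ indexed by cells, put $x_c=a_c/\sqrt{V_c}$, with $x_c=0$ at
unobserved cells. Then
\begin{equation}
a^\top\Sigma a=\sum_{e=ij}v_e(x_i+x_j)^2\le2\|a\|^2.
\label{eq:form}
\end{equation}

\begin{lemma}[Linear and quadratic forms]
\label{lem:moments}
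Suppose $V_c\ge c_0$ for all observed cells. Under $\M=P$ and $\M=Q$, for
every vector $a$ and symmetric matrix $B$,
\begin{equation}
\|a^\top Z\|_{L^4(\M)}\le C\|a\|,\qquad
\|Z^\top BZ-\tr(B\Sigma_\M)\|_{L^2(\M)}\le C\|B\|_F,
\label{eq:moments}
\end{equation}
where $\Sigma_P=\Sigma$ and $\Sigma_Q=I$.
\end{lemma}

\begin{proof}
Under $P$, the fourth cumulant of $a^\top Z$ is at most
$\sum_{e=ij}v_e(x_i+x_j)^4\le8\sum_ca_c^4/V_c$. With \eqref{eq:form}, this
proves the first bound. Write $Z=H\xi$, where $\|H\|^2\le2$, and put
$B'=H^\top BH$. Since $\Var(\xi_e^2)\le1/v_e$,
\[
\Var(Z^\top BZ)\le2\|B'\|_F^2+
\sum_{e=ij}v_e\left(\frac{B_{ii}}{V_i}+\frac{B_{jj}}{V_j}
+\frac{2B_{ij}}{\sqrt{V_iV_j}}\right)^2\le C\|B\|_F^2.
\]
The law $Q$ is the special case in which every edge has at most one observed
endpoint.
\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:threshold}]
Here $b\asymp n/K$. By Theorem~\ref{thm:finite}, $\TV\to0$ if $mK/n\to0$, and
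$\TV$ stays away from one if $mK/n$ is bounded. For the converses, put
$\gamma=\|\Gamma\|_F\asymp mK/n$ and $U=Z^\top\Gamma Z$. Then $\E_QU=0$,
$\E_PU=\gamma^2$, and both variances are at most $C\gamma^2$. Chebyshev's
inequality gives $\TV\to1$ if $\gamma\to\infty$. By Cauchy--Schwarz,
\[
\gamma^4\le\|P-Q\|_1(\E_PU^2+\E_QU^2),
\]
so $\TV\ge c_0\gamma^2/(1+\gamma^2)$. Applying these statements along
subsequences proves both equivalences.
\end{proof}

\subsection{One step}

Return to the setting of \eqref{eq:Lc}. Let
$M_c=\sum_{j\in S}a_j(Y_j-\mu_j)$ be the best linear predictor of $Z_c$ from
$Y_S$, and set $a_j=0$ outside $S$. Put
\[
s_c^2=\E M_c^2=\sum_{e=ij}v_e(a_i+a_j)^2,\qquad
\mathcal I_c=\sum_{e=ij\subseteq S}v_e(a_i+a_j)^2\le s_c^2.
\]

\begin{lemma}[Linearization]
\label{lem:step}
Let $b\ge12$ and $W>0$. Suppose that $V_c\ge b\pb_c$, and that the edges
private to each $j\in S$ have total variance $w_j\ge\max(b\pb_j,W)$. Then
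$s_c^2\le6/b$ and
\[
\|L_c-1-Z_cM_c\|_\otimes^2
\le C\left(\frac1{b^2}+\frac{\mathcal I_c}{bW}\right).
\]
\end{lemma}

\begin{proof}
Split the edges private to $j$ into sets $\mathcal P_j$ and $\mathcal P_j'$,
each of variance at least $w_j/3$. Lemma~\ref{lem:contract} applies to the
sets $\mathcal P_j$ with $\eta=6/b$. In particular,
$s_c^2\le\|\E(Z_c\mid Y_S)\|^2\le\eta$.

By \eqref{eq:contract} and \eqref{eq:high}, the terms of \eqref{eq:Lc} with
$|D|\ge2$ have squared norm at most $8\eta^2$. For singletons, write
$\alpha_e=(v_e/V_c)^{1/2}Z_c+r_e$. Apply Lemma~\ref{lem:switch} to a function
$F$ of $Y_c$, with $\mathcal P$ the set of all edges at $c$. Then
$\E Fr_e=\sqrt{v_e}(d_e-\phi)$. Summing \eqref{eq:switch} over $e$ and over an
orthonormal basis of such functions gives
\[
\sum_e\|r_e\|^2\le\frac{2\pb_c^2}{V_c}\sum_{|D|=2}\|\alpha_D\|^2
\le\frac{16}b,
\]
by Lemma~\ref{lem:trace}. By \eqref{eq:contract}, the $r_e$ contribute squared
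norm at most $16\eta/b$ to \eqref{eq:Lc}. What remains of $L_c$ is
$1+Z_c\E(Z_c\mid Y_S)$. It therefore suffices to bound $\E\{(Z_c-M_c)F\}$ for
a function $F$ of $Y_S$ with $\|F\|=1$.

Write $Z_c-M_c=\sum_e\lambda_e(A_e-p_e)$. The normal equations say that
$\sum_{e\ni j}v_e\lambda_e=0$ for $j\in S$. Let $\phi_j$ be the weighted
average in Lemma~\ref{lem:switch} for the set $\mathcal P_j'$. Then
\[
\E\{(Z_c-M_c)F\}=\sum_ev_e\lambda_ed_e=\sum_ev_e\lambda_e\delta_e,
\qquad \delta_e=d_e-\sum_{j\in e\cap S}\phi_j.
\]
Edges that miss $S$ have $\delta_e=0$. We apply Cauchy--Schwarz to each of the
three other classes.

\emph{Edges in $\mathcal N$.} Here $\sum v_e\lambda_e^2\le1$. By
\eqref{eq:switch} and \eqref{eq:bessel},
\[
\sum_{e\in\mathcal N}v_e\delta_e^2
\le\frac3b\sum_{cj\in\mathcal N}\sum_{f\in\mathcal P_j'}\widehat F(cj,f)^2
\le\frac{3\eta}b.
\]

\emph{Private edges.} Here $\sum v_e\lambda_e^2\le s_c^2\le\eta$, while
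\eqref{eq:switch} and Parseval give $\sum v_e\delta_e^2\le6/b$.

\emph{Edges inside $S$.} Here $\sum v_e\lambda_e^2=\mathcal I_c$. Let $e=ij$,
$f\in\mathcal P_i'$ and $f'\in\mathcal P_j'$. The values $(1,0,0)$ and
$(0,1,1)$ of $(A_e,A_f,A_{f'})$ give the same $Y_S$. Averaging over the other
edges and equating the two values of $F$ yields
\[
|d_e-d_f-d_{f'}|\le
\pb_i|d_{\{e,f\}}|+\pb_j|d_{\{e,f'\}}|+|d_{\{f,f'\}}|
+2\min(\pb_i,\pb_j)|d_{\{e,f,f'\}}|.
\]
Average over $f$ and $f'$ with weights proportional to $v_fv_{f'}$. Since
$v_e/(w_iw_j)\le1/(bW)$, Jensen's inequality gives
\[
v_e\delta_e^2\le\frac Cb\Bigl\{
\sum_f\widehat F(e,f)^2+\sum_{f'}\widehat F(e,f')^2
+\frac1W\sum_{f,f'}\widehat F(f,f')^2
+\sum_{f,f'}\widehat F(e,f,f')^2\Bigr\}.
\]
Each edge set on the right determines $e$. By Parseval, the sum over $e$ is at
most $C(1+1/W)/b$. Combining the three classes and using
$\mathcal I_c\le\eta$ proves the lemma.
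\end{proof}

\subsection{Multiplying the steps}

Now let $S$ be an ordered set of cells, and define $L_c$, $M_c$ and $s_c$
relative to the cells preceding $c$. The Gaussian factor of $Z_S$ is
$\Phi_S=\prod_{c\in S}\Phi_c$, where $\Phi_c$ is the density of
$N(M_c,1-s_c^2)$ relative to $N(0,1)$ at $Z_c$.

\begin{lemma}[Accumulation]
\label{lem:accumulate}
Suppose that $V_c\ge c_0$, $s_c^2\le\eta_c\le1/2$ and
$\|L_c-1-Z_cM_c\|_\otimes\le C\eta_c$. Let $\M$ be $P$ or a law satisfying
\eqref{eq:moments} with $\Sigma_\M=I$. Suppose that $M_c=\beta_c^\top Z$
almost surely under $P$ and $\M$, with $\|\beta_c\|\le Cs_c$. There is a
probability density $\widetilde L>0$ relative to $Q_S$, not depending on $\M$,
such that
\[
\KL(P_S\|\widetilde LQ_S)\le C\sum_c\eta_c^2,\qquad
\E_\M\Bigl|\log\frac{\widetilde L}{\Phi_S}\Bigr|
\le C\sum_c\eta_c^{3/2}+C\Bigl(\sum_c\eta_c^2\Bigr)^{1/2}.
\]
\end{lemma}

\begin{proof}
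Let $\psi_c(u)=\log\E e^{uZ_c}$. Tilting by $u$ multiplies each edge variance
by at most $e^{|u|/\sqrt{V_c}}$. Hence $|\psi_c'''|\le C$ on $[-3,3]$, and
$\psi_c(u)=u^2/2+O(|u|^3)$ there. Let $\overline M_c$ be $M_c$ clipped to
$[-1,1]$, and define
\[
u_c=Z_c\overline M_c-\psi_c(\overline M_c),\qquad
\widetilde L=\prod_ce^{u_c}.
\]
Each factor is a conditional probability density. Taylor's formula when
$|M_c|\le1$, and the triangle inequality otherwise, give
$\|e^{u_c}-1-Z_cM_c\|_{L^2(Q_c)}\le CM_c^2$. Also
$|u_c|\le C(1+|Z_c|)|M_c|$. Since $\E_PM_c^4\le C\eta_c^2$,
\[
\E_\otimes\{(L_c-e^{u_c})^2+u_c^4\}\le C\eta_c^2.
\]
For $x\ge0$ and real $u$,
\[
x\log(x/e^u)-x+e^u\le C\{(x-e^u)^2+u^4\}.
\]
Indeed, the left side is at most $e^{-u}(x-e^u)^2$, which suffices for
$u\ge-1$, and it is at most $2x^2+1+u^2$ for $u<-1$. Take $x=L_c$ and
integrate. The chain rule gives the first claim.

For the second claim, we have
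\[
|u_c-Z_cM_c+\tfrac12M_c^2|\le C(1+|Z_c|)|M_c|^3,
\]
\[
\log\Phi_c=Z_cM_c-\tfrac12M_c^2
-\frac{s_c^2(Z_c-M_c)^2}{2(1-s_c^2)}-\tfrac12\log(1-s_c^2).
\]
By H\"older's inequality and \eqref{eq:moments},
$\E_\M|u_c-\log\Phi_c-\frac12s_c^2(Z_c^2-1)|\le C\eta_c^{3/2}$. Finally,
\eqref{eq:moments} bounds the norm of $\sum_cs_c^2(Z_c^2-1)$ by
$C(\sum_c\eta_c^2)^{1/2}$.
\end{proof}

\begin{lemma}[Two-sided approximation]
\label{lem:twosided}
Suppose that $\|\Gamma\|_F$ is bounded, the nonzero eigenvalues of $\Sigma$
are at least $c_0$, and \eqref{eq:moments} holds for $P$ and for $\Qc$, with
$\Sigma_{\Qc}=I$. Put $L=dP/d\Qc$. Suppose that $\varepsilon_n\to0$,
$\E_{\Qc}|L-L^*|=O(\varepsilon_n)$, and $\log(L^*/\Phi)=O_p(\varepsilon_n)$
under both laws. Then $\log\Phi=O_p(1)$ and $\log(L/\Phi)=O_p(\varepsilon_n)$
under both laws, and the laws are mutually contiguous.
\end{lemma}

\begin{proof}
The nonzero eigenvalues $\lambda$ of $\Sigma$ lie in $[c_0,2]$, and
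$\sum(\lambda-1)^2$ is bounded. Apply \eqref{eq:moments} with
$B=\Pi-\Sigma^+$. It places $2\log\Phi$ within $O_p(1)$ of
$\sum(\lambda-1-\log\lambda)$ under $P$ and of
$\sum(1-1/\lambda-\log\lambda)$ under $\Qc$. Both sums are bounded. Under
$\Qc$ we thus have $1/L^*=O_p(1)$, and so $L/L^*-1=O_p(\varepsilon_n)$. Under
$P$, use $\E_P|1-L^*/L|\le\E_{\Qc}|L-L^*|$. Tightness of $\log L$ under both
laws gives mutual contiguity.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:sample}]
Keeping only the edges to unobserved cells in \eqref{eq:form} gives
$\Sigma\succeq\kappa I$. Thus $M_c=\beta_c^\top Z$ with
$\|\beta_c\|\le Cs_c$. For any order of the observed cells,
Lemma~\ref{lem:step} applies with $W=\kappa$ and $\mathcal I_c\le6/b$. Hence
Lemma~\ref{lem:accumulate} applies with $\eta_c=6/b$ under both $P$ and $Q$.

For any law $\widetilde P$, the negative part of $\log(dP/d\widetilde P)$ has
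$P$-expectation at most $\TV(P,\widetilde P)$. Pinsker's inequality then gives
\[
\E_P|\log(dP/d\widetilde P)|
\le\KL(P\|\widetilde P)+\{2\KL(P\|\widetilde P)\}^{1/2}.
\]
Taking $\widetilde P=\widetilde LQ$ proves the first bound. The second follows
from $\E_P\log\Phi=-\frac12\log\det\Sigma$. Finally,
$\sum_j\Gamma_{ij}^2\le\sum_j(v_{ij}/V_i)(\pb_j/V_j)\le1/b$, so
$\|\Gamma\|_F^2\le mK/b$. Lemma~\ref{lem:twosided} with $L^*=\widetilde L$
proves the last assertion.
\end{proof}

\section{Proof of the Census Theorem}
\label{app:census}

The cell graph has one complete component for each group and one complete
bipartite component for each pair of groups. In a census, $P$, $\Qc$ and
$\Phi$ all factor over these finitely many components, so we treat one
component. A complete component is regarded as having a single side, which is
opposite to itself. In a bipartite component, $\varsigma_c=\pm1$ indicates the
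side of $c$. Throughout, $n$ is large. We have
$\kappa^2\pb\le v_e\le\pb$, $V_c\asymp n\pb\ge\kappa$ and
$0\le\Gamma_{ij}\le C/n$.

We use the following local limit theorem \citep[see][]{pitman1997}. If $X$ is
a sum of independent Bernoulli variables with variance $\sigma^2$, and
$\varphi$ is the standard normal density, then
\begin{equation}
\sup_{x\in\mathbb Z}
\bigl|\sigma\Pp(X=x)-\varphi\{(x-\E X)/\sigma\}\bigr|\le C/\sigma
\label{eq:llt}
\end{equation}
with an absolute constant. A signed sum is a translate of such a sum.

\subsection{All but the last cells}

\begin{lemma}[Spectrum and conditioned moments]
\label{lem:spectrum}
The nonzero eigenvalues of $\Sigma$ lie in $[c_0,2]$, and $\Pi Z=Z$ on
$\mathcal L$. If a set $H$ omits at least a third of the cells, then
$d\Qc_H/dQ_H\le C$. The bounds \eqref{eq:moments} hold for $\Qc$ with
$\Sigma_{\Qc}=I$.
\end{lemma}

\begin{proof}
On a complete graph with $r$ vertices, the form $\sum_{ij}(x_i+x_j)^2$ has
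least eigenvalue $r-2$. On a complete bipartite graph its kernel is spanned by
$\varsigma$, and its other eigenvalues are at least the size of the smaller
side. Now use \eqref{eq:form}. In the bipartite case, the kernel of $\Sigma$
is spanned by $(\varsigma_c\sqrt{V_c})$, which is orthogonal to $Z$ on
$\mathcal L$.

The marginal density is $Q(\mathcal L\mid Y_H)/Q(\mathcal L)$. In the
bipartite case it is bounded by \eqref{eq:llt}, since
$\sum\varsigma_cY_c$ has mean zero. In the complete case
$Q(\mathcal L)\to1/2$, because a Bernoulli sum of variance $\sigma^2$
satisfies
\begin{equation}
|\E(-1)^X|=\prod_e|1-2p_e|\le e^{-2\sigma^2}.
\label{eq:parity}
\end{equation}
For the last claim, divide the cells into four nearly equal parts. A linear or
quadratic form is a sum of at most ten pieces, each involving at most two
parts. Apply the density bound and Lemma~\ref{lem:moments} to each piece.
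\end{proof}

Put $t=\lceil n^{1/3}\rceil$. Let $T$ contain $t$ cells from each side, and
let $S$ be the set of all other cells.

\begin{lemma}[Likelihood outside $T$]
\label{lem:bulk}
There is a probability density $\widetilde L$ relative to $Q_S$ such that, for
$\M=P$ and $\M=\Qc$,
\[
\|P_S-\widetilde LQ_S\|_1\le Ct^{-1/2},\qquad
\E_\M|\log(\widetilde L/\Phi_S)|\le Ct^{-1/2}.
\]
\end{lemma}

\begin{proof}
Order the cells with $T$ last. In the bipartite case, list the surplus cells
of the larger side first, and then alternate sides. Let $r_c\ge t$ be the
least number of cells following $c$ on a side. Lemma~\ref{lem:step} applies at
$c\in S$ with $b=\kappa^2r_c$ and $W=\kappa^2r_c\pb$.

We claim that $\mathcal I_c\le C/n$. If $r_c\ge\kappa n/3$, this follows from
$\mathcal I_c\le s_c^2\le C/r_c$. Otherwise, at least $\kappa n/2$ cells on
each side precede $c$. Let $\mathsf L$ be the matrix of the form
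$\sum v_{ij}(a_i+a_j)^2$ over edges between preceding cells. As in
Lemma~\ref{lem:spectrum}, its nonzero eigenvalues are at least $c_0n\pb$. The
normal equations are
\[
(\mathsf La)_i=v_{ic}/\sqrt{V_c}-w_i'a_i,
\]
where $w_i'\le(r_c+2)\pb$ is the total variance of the edges from $i$ to $c$
and to later cells. Since $\sum_iw_i'a_i^2\le s_c^2\le C/r_c$, we get
$\|\mathsf La\|^2\le C\pb$. Hence
$\mathcal I_c=a^\top\mathsf La\le\|\mathsf La\|^2/(c_0n\pb)\le C/n$.

Because $n\pb\ge\kappa$, the error in Lemma~\ref{lem:step} is now at most
$C/r_c^2$. On $\mathcal L$, the coefficient vector of $M_c$ may be replaced by
its projection under $\Pi$, which has norm at most $Cs_c$.
Lemma~\ref{lem:accumulate} thus applies with $\eta_c=C/r_c$. It remains to
note that $\sum r_c^{-2}\le C/t$ and $\sum r_c^{-3/2}\le Ct^{-1/2}$, and to
use Pinsker's inequality.
\end{proof}

\subsection{The last cells}

Let $S_1\subset S$ contain half of the cells of $S$ on each side, up to
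rounding. Let $U_1\in\mathbb Z^S$ be the degree vector of the random edges
inside $S_1$, and $U_2$ that of the other random edges inside $S$. Write
$\ee_i$ for a unit vector, and put $\delta=1/(n\sqrt{\pb})$.

\begin{lemma}[Relocating one unit]
\label{lem:relocate}
Let $|F|\le1$, and let $i,j$ range over one side of $S$. Then
\[
\frac1{n^2}\sum_{i,j}|\E F(U_2+\ee_i)-\E F(U_2+\ee_j)|\le C\delta.
\]
\end{lemma}

\begin{proof}
Put $F_i=F(U_2+\ee_i)$. Let $k,l$ range over the opposite side of
$S\setminus S_1$, with $i,j,k,l$ distinct. Setting $(A_{il},A_{jl})=(0,1)$ in
$F_i$, and $(A_{il},A_{jl})=(1,0)$ in $F_j$, gives the same function of the
other edges. Compute its coefficient at an edge set $D$ in both ways. We have
$|\xi_e|\le C\pb^{1/2}$ when $A_e=0$, and $|\xi_e|\le C\pb^{-1/2}$ when
$A_e=1$. Therefore
\[
|\widehat F_i(D)-\widehat F_j(D)|\le C\{\Theta_{ij}(D)+\Theta_{ji}(D)\},
\]
\[
\Theta_{ij}(D)=\pb^{1/2}|\widehat F_i(D,il)|
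+\pb^{-1/2}|\widehat F_i(D,jl)|+|\widehat F_i(D,il,jl)|.
\]
We average over the labels. If a coefficient of $F_i$ involves $r$ labels
other than $i$, then Parseval and Cauchy--Schwarz bound its average absolute
value by $Cn^{-r/2}$. The same holds for $F_j$.

First take $D=\{ik\}$. The two terms with the factor $\pb^{-1/2}$ have $r=3$.
The other terms of $\Theta_{ij}$ and $\Theta_{ji}$, and also
$\widehat F_j(ik)$, have $r\ge2$. Since $n\pb\ge\kappa$, the average of
$|\widehat F_i(ik)|$ is at most $C/n$.

Now take $D=\varnothing$. The terms $\widehat F_i(il)$ and $\widehat F_j(jl)$
have average size $C/n$ by the previous paragraph, and all other terms have
$r=2$. The total is at most $C\delta$.
\end{proof}

\begin{lemma}[Conditional law on $T$]
\label{lem:tail}
$\|P-P_S\otimes\Qc(\cdot\mid Y_S)\|_1\le Ct/\sqrt n$.
\end{lemma}

\begin{proof}
For $c\in T$, let $X_c$ count the edges present from $c$ to $S$, out of $n_c$
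possible edges. Let $\nu_x$ be the law of $Y_S$ given $X=x$. Let $\chi(x)$ be
the parity of $\sum x_c$ in the complete case, and $\sum\varsigma_cx_c$ in the
bipartite case. Call $x$ \emph{good} if $x_c\le(1-\kappa/2)n_c$ for all $c$.
By Hoeffding's inequality, $X$ is good except with probability
$O(e^{-c_0n})$. We claim that, for good $x,x'$ with $\chi(x)=\chi(x')$,
\begin{equation}
\|\nu_x-\nu_{x'}\|_1\le C\delta\|x-x'\|_1.
\label{eq:move}
\end{equation}
One can pass from $x$ to $x'$ in $\|x-x'\|_1/2$ steps, staying in the box that
they span. Each step is $\ee_c-\ee_{c'}$ with $c,c'$ on the same side, or
$\pm(\ee_c+\ee_{c'})$ with $c,c'$ on opposite sides. In a complete component
$c=c'$ is allowed. It suffices to treat one step of each type.

Given $X=x$, we have $Y_S=w+U_1+U_2$, where $w$ is the contribution of the
edges from $T$ and the three terms are independent. By
Lemma~\ref{lem:coupling}, raising $x_c$ by one amounts to adding $\ee_J$ to
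$w$. Given the current edges, $J$ takes each value with probability at most
$C/n$.

For the first type, $\nu_{x+\ee_c}$ and $\nu_{x+\ee_{c'}}$ are the laws of
$w+U_1+U_2+\ee_J$ and $w+U_1+U_2+\ee_{J'}$. Take $J$ and $J'$ conditionally
independent, condition on the edges outside $U_2$, and apply
Lemma~\ref{lem:relocate}. The distance is at most $C\delta$.

For the second type, $\nu_{x+\ee_c+\ee_{c'}}$ is the law of
$w+U_1+U_2+\ee_J+\ee_{J'}$, where each value of $(J,J')$ has conditional
probability at most $C/n^2$. Let $N_1$ be the number of edges present inside
$S_1$. It is unimodal, with variance of order $n^2\pb$, so \eqref{eq:llt}
gives $\TV(N_1,N_1+1)\le C\delta$. Adding one edge $\{I,I'\}$ inside $S_1$ by
Lemma~\ref{lem:coupling} therefore changes the law of $U_1$ by at most
$C\delta$. Outside an event of probability $e^{-c_0n^2}$, each value of the
added edge has conditional probability at most $C/n^2$. Two applications of
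Lemma~\ref{lem:relocate} replace $\ee_I+\ee_{I'}$ by $\ee_J+\ee_{J'}$ at cost
$C\delta$. This proves \eqref{eq:move}.

Let $X'$ be a fresh draw from the law of $X$ given $\chi(X)$. The distance
between the laws of $(X,Y_S)$ and $(X',Y_S)$ is at most
\[
\E\|\nu_X-\nu_{X'}\|_1
\le C\delta\,\E\|X-X'\|_1+Ce^{-c_0n}
\le C\delta t\sqrt{n\pb}=Ct/\sqrt n.
\]
The edges inside $T$ are independent of these variables and do not change
$\chi$. Moreover, $\chi(X)$ is a function of $Y_S$. Adding the degrees inside
$T$ shows that $P$ is within $Ct/\sqrt n$ of
$P_S\otimes P_T(\cdot\mid\chi)$.

Finally, $\Qc(\cdot\mid Y_S)=Q_T(\cdot\mid\chi)$, and
\[
\E_P\|P_T(\cdot\mid\chi)-Q_T(\cdot\mid\chi)\|_1
\le2\|P_T-Q_T\|_1\le Ct/n
\]
by \eqref{eq:general} with $b\asymp n$.
\end{proof}

\subsection{Assembling the Gaussian factor}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
A sample satisfies Assumption~\ref{ass:buffer} with $b\asymp n$, so
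Theorem~\ref{thm:sample} applies. For a census component, put
$\Psi=d\Qc_S/dQ_S=Q(\mathcal L\mid Y_S)/Q(\mathcal L)$ and
$L^*=\widetilde L/\Psi$. Lemmas~\ref{lem:bulk} and~\ref{lem:tail} give
\[
\E_{\Qc}|dP/d\Qc-L^*|\le C(t^{-1/2}+t/\sqrt n)\le Cn^{-1/6}.
\]
By Lemmas~\ref{lem:twosided} and~\ref{lem:spectrum}, it remains to prove that
$\log(L^*/\Phi)=O_p(n^{-1/6})$ under both laws.

Let $\Psi_0$ be the density of $Z_S$ under $N(0,\Pi)$ relative to the standard
normal law. In the complete case $\Psi_0=1$, and
$\Psi=1+O(e^{-c_0t})$ by \eqref{eq:parity}. In the bipartite case,
\[
\Psi_0=\frac{\sigma}{\sigma_T}\exp\Bigl(-\frac{\Delta^2}{2\sigma_T^2}\Bigr),
\qquad \Delta=\sum_{c\in S}\varsigma_c(Y_c-\mu_c),
\]
where $\sigma^2=\sum_cV_c$ and $\sigma_T^2=\sum_{c\in T}V_c\ge c_0t$. On
$\mathcal L$, $-\Delta$ equals the corresponding sum over $T$. Thus
$\Delta/\sigma_T=O_p(1)$ under both laws, by \eqref{eq:moments}. Now
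\eqref{eq:llt} gives $\log(\Psi/\Psi_0)=O_p(t^{-1/2})$.

Let the columns of $O$ be an orthonormal basis for the vectors in the range of
$\Pi$ that are supported on $T$, and put $\zeta=O^\top Z$. Then $(Z_S,\zeta)$
is a linear coordinate system on that range. Under $N(0,\Pi)$, $\zeta$ is
standard normal and independent of $Z_S$. Under $N(0,\Sigma)$, its conditional
law is $N(\hat\zeta,\Omega)$, with $\hat\zeta$ linear in $Z_S$. Consequently
\begin{equation}
\log\frac{\Phi\Psi_0}{\Phi_S}
=-\tfrac12\log\det\Omega
-\tfrac12(\zeta-\hat\zeta)^\top\Omega^{-1}(\zeta-\hat\zeta)
+\tfrac12\|\zeta\|^2.
\label{eq:rest}
\end{equation}
Choose a matrix $H$ whose columns span $\Pi\R^S$ and satisfy
$H^\top\Sigma H=I$. Then $\|H\|\le C$ and $O^\top H=0$. Under $N(0,\Sigma)$,
\[
\E\|\hat\zeta\|^2=\|O^\top\Gamma H\|_F^2\le Ct/n,\qquad
\|\Omega-I\|_F=\|O^\top\Gamma O-\Cov(\hat\zeta)\|_F\le Ct/n.
\]
By Lemma~\ref{lem:spectrum}, the bounds $\E\|\hat\zeta\|^2\le Ct/n$ and
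$\E\|\zeta\|^2\le Ct$ also hold under $P$ and $\Qc$. The absolute value of
\eqref{eq:rest} is at most
\[
C\{(t/n)(t+\|\zeta\|^2)+\|\zeta\|\|\hat\zeta\|+\|\hat\zeta\|^2\},
\]
which has expectation at most $Ct/\sqrt n$ under both laws. Combining this
with Lemma~\ref{lem:bulk} and the estimate for $\Psi$ completes the proof.
\end{proof}

\section{Transfer and the Mean--Variance Dichotomy}
\label{app:consequences}

\begin{proof}[Proof of Corollary~\ref{cor:transfer}]
A failure of (i) would give a sequence of admissible arrays that violates
contiguity. Part (ii) is Theorem~\ref{thm:main} combined with Le Cam's third
lemma \citep[Theorem 6.6]{vaart1998}.
\end{proof}

\begin{proof}[Proof of Corollary~\ref{cor:normal}]
We have
\[
2\log\Phi=\sum_j\left\{\frac{\gamma_{j,n}}{1+\gamma_{j,n}}(u_{j,n}^\top Z)^2
-\log(1+\gamma_{j,n})\right\}.
\]
By \eqref{eq:moments}, the terms with $j>r$ have $L^2(Q)$ norm at most
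$C(\sum_{j>r}\gamma_{j,n}^2)^{1/2}$. By \eqref{eq:compact}, $(U_n,\log\Phi)$
therefore converges under $Q$ to $(U,\Lambda)$, where $2\Lambda$ is the same
series in independent standard normals $N_j$. Also $U=\sum\theta_jN_j+N_0$,
with $N_0$ an independent centered normal. Tilting by $e^\Lambda$ changes the
variance of $N_j$ to $1+\gamma_j$ and leaves $N_0$ unchanged. This gives the
limit. The variance bounds follow from $\sum\theta_j^2\le1$ and
$|a^\top\Gamma a|\le\sum_c(1-W_c/V_c)a_c^2$.

To verify the sufficient condition for \eqref{eq:compact}, round the node
attributes to a grid of mesh $\epsilon$. Use the rounded attributes in the
numerators $v_{ij}$ of $\Gamma$, and fill in the diagonal in the same way. The
resulting matrix has rank bounded in terms of $\epsilon$ and $K$, and its
Frobenius distance from $\Gamma$ is $O(\epsilon+n^{-1/2})$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:dichotomy}]
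We may pass to subsequences throughout. Put
$a_c=(\mu_c'-\mu_c)/\sqrt{V_c}$ and $\beta_c=V_c'/V_c-1$. Then $|\beta_c|\le C$
and $\mathcal D_n=\|a\|^2+\|\beta\|^2$.

\emph{Separation.} If $\|a\|\to\infty$, the statistic $a^\top Z$ has mean gap
$\|a\|^2$ and standard deviation $O(\|a\|)$ under both laws. If $\|a\|$ is
bounded and $\|\beta\|\to\infty$, the statistic $\sum\beta_cZ_c^2$ has mean gap
$\|\beta\|^2+O(1)$ and standard deviation $O(\|\beta\|)$, by
Lemma~\ref{lem:moments}. In both cases Chebyshev's inequality separates the
laws.

\emph{Contiguity of the product laws.} Let $\mathcal D_n$ be bounded, and
allow constants to depend on the bound. Put
$\epsilon_c=|a_c|+|\beta_c|+n^{-1/2}$, so that $\sum\epsilon_c^2$ is bounded.
We replace the marginals $q_c,q_c'$ by laws $\tilde q_c,\tilde q_c'$ whose
symmetrized divergence is at most $C\epsilon_c^2$, while changing each product
law by $o(1)$ in total variation. Bounded divergence in both directions
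implies mutual contiguity, so this will show that $Q$ and $Q'$ are mutually
contiguous.

If $\pb\le n^{-2/3}$, use Poisson laws with the same means.
\citet{kontoyiannis2005} prove that
\[
\KL(q_c\|\tilde q_c)\le\frac1{\mu_c}\sum_{e\ni c}\frac{p_e^3}{1-p_e}
\le C\pb^2.
\]
These errors sum to $o(1)$. The symmetrized divergence of the two Poisson laws
is $(\mu_c-\mu_c')\log(\mu_c/\mu_c')\le Ca_c^2$.

If $\pb>n^{-2/3}$, then $V_c\ge c_0n^{1/3}$. The cumulants $k_r$ of $Y_c$
satisfy $|k_r|\le C_rV_c$, and its characteristic function is bounded in
modulus by $e^{-c_0V_cu^2}$ on $[-\pi,\pi]$. The local Edgeworth expansion
\citep[Chapter VII]{petrov1975}, taken to a sufficiently high fixed order,
therefore gives
\[
q_c(x)=V_c^{-1/2}\varphi(z)\{1+E_c(z)\}+O(n^{-3}),\qquad
z=(x-\mu_c)/\sqrt{V_c},
\]
uniformly in $x$ and $c$. Here $E_c$ is a fixed polynomial in $z$ and finitely
many standardized cumulants $k_r/V_c^{r/2}=O(V_c^{-1/2})$, $r\ge3$, and each
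monomial contains such a cumulant. Let $\overline E_c$ be $E_c$ clipped to
$[-1/2,1/2]$. Define $\tilde q_c$ on $\mathbb Z$ to be proportional to
$\varphi(z)\{1+\overline E_c(z)\}$. Both the clipping and the points outside
$[0,n]$ involve only $|z|\ge n^{c_0}$, so
$\|q_c-\tilde q_c\|_1=O(n^{-2})$.

Each $k_r$ is a fixed linear combination of $\sum p_e=\mu_c$ and
$\sum p_e^2=\mu_c-V_c$, plus $O(n\pb^3)$. Since
$n\pb^3V_c^{-3/2}\le Cn^{-1/2}$, the standardized cumulants under $p$ and $p'$
differ by $O(\epsilon_c)$. The two standardized arguments satisfy
$|z-z'|\le C\epsilon_c(1+|z|)$. Hence the log ratio $\ell$ of the two
unnormalized mass functions obeys $|\ell|\le C\epsilon_c(1+|z|)^C$. The
symmetrized divergence equals $\int_0^1\Var_s(\ell)\,ds$, where $\Var_s$
refers to the law proportional to $\tilde q_c^{\,1-s}(\tilde q_c')^s$. These
laws have uniformly Gaussian tails in $z$, so the integral is at most
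$C\epsilon_c^2$.

\emph{Contiguity of the network laws.} For a sample, Theorem~\ref{thm:main}
now completes the proof. For a census, split each component into two halves.
For each half $H$, $\log(dQ_H'/dQ_H)$ is tight under $Q$ by mutual contiguity.
It is then tight under $\Qc$ by the density bound in
Lemma~\ref{lem:spectrum}. Also $Q(\mathcal L)\asymp Q'(\mathcal L)$, by
\eqref{eq:llt} and \eqref{eq:parity}. The log likelihood ratio of the two
conditioned laws is therefore tight under the first, and by symmetry under the
second. They are mutually contiguous, and Theorem~\ref{thm:main} transfers
this to $P$ and $P'$.
\end{proof}

\begin{thebibliography}{99}
\small

\bibitem[Barvinok and Hartigan(2013)]{barvinok2013}
Barvinok, A. and Hartigan, J.~A. (2013). The number of graphs and a random
graph with a given degree sequence. \emph{Random Structures \& Algorithms},
42:301--348.

\bibitem[Breza et~al.(2020)]{breza2020}
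Breza, E., Chandrasekhar, A.~G., McCormick, T.~H., and Pan, M. (2020). Using
aggregated relational data to feasibly identify network structure without
network data. \emph{American Economic Review}, 110:2454--2484.

\bibitem[Breza et~al.(2023)]{breza2023}
Breza, E., Chandrasekhar, A.~G., Lubold, S., McCormick, T.~H., and Pan, M.
(2023). Consistently estimating network statistics using aggregated relational
data. \emph{Proceedings of the National Academy of Sciences}, 120.

\bibitem[Broman et~al.(2012)]{broman2012}
Broman, E., van de Brug, T., Kager, W., and Meester, R. (2012). Stochastic
domination and weak convergence of conditioned Bernoulli random vectors.
\emph{ALEA}, 9:403--434.

\bibitem[Davison and Ward(2026)]{davison2026}
Davison, A. and Ward, O.~G. (2026). Information-theoretic limits of exact
community recovery from aggregated relational data. arXiv:2612.10942.

\bibitem[Dembo et~al.(2001)]{dembo2001}
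Dembo, A., Kagan, A., and Shepp, L.~A. (2001). Remarks on the maximum
correlation coefficient. \emph{Bernoulli}, 7:343--350.

\bibitem[Isaev and McKay(2018)]{isaev2018}
Isaev, M. and McKay, B.~D. (2018). Complex martingales and asymptotic
enumeration. \emph{Random Structures \& Algorithms}, 52:617--661.

\bibitem[Kontoyiannis et~al.(2005)]{kontoyiannis2005}
Kontoyiannis, I., Harremo\"es, P., and Johnson, O. (2005). Entropy and the law
of small numbers. \emph{IEEE Transactions on Information Theory}, 51:466--472.

\bibitem[Liebenau and Wormald(2023)]{liebenau2023}
Liebenau, A. and Wormald, N. (2023). Asymptotic enumeration of digraphs and
bipartite graphs by degree sequence. \emph{Random Structures \& Algorithms},
62:259--286.

\bibitem[Liebenau and Wormald(2024)]{liebenau2024}
Liebenau, A. and Wormald, N. (2024). Asymptotic enumeration of graphs by
degree sequence, and the degree sequence of a random graph. \emph{Journal of
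the European Mathematical Society}, 26:1--40.

\bibitem[Lin and Reinert(2012)]{lin2012}
Lin, K. and Reinert, G. (2012). Joint vertex degrees in an inhomogeneous
random graph model. \emph{Advances in Applied Probability}, 44.
arXiv:0912.4812.

\bibitem[McCormick and Zheng(2015)]{mccormick2015}
McCormick, T.~H. and Zheng, T. (2015). Latent surface models for networks
using aggregated relational data. \emph{Journal of the American Statistical
Association}, 110:1684--1695.

\bibitem[McKay and Skerman(2016)]{mckay2016}
McKay, B.~D. and Skerman, F. (2016). Degree sequences of random digraphs and
bipartite graphs. \emph{Journal of Combinatorics}, 7:21--49.

\bibitem[McKay and Wormald(1997)]{mckay1997}
McKay, B.~D. and Wormald, N.~C. (1997). The degree sequence of a random graph.
I. The models. \emph{Random Structures \& Algorithms}, 11:97--117.

\bibitem[Petrov(1975)]{petrov1975}
Petrov, V.~V. (1975). \emph{Sums of Independent Random Variables}. Springer.

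\bibitem[Pitman(1997)]{pitman1997}
Pitman, J. (1997). Probabilistic bounds on the coefficients of polynomials
with only real zeros. \emph{Journal of Combinatorial Theory, Series A},
77:279--303.

\bibitem[Tseng(2026a)]{tseng2026a}
Tseng, Y.-h. (2026a). Activity-conditioned residual association from
aggregated relational data. arXiv:2608.27599.

\bibitem[Tseng(2026b)]{tseng2026b}
Tseng, Y.-h. (2026b). Identifiable link probabilities from aggregated
relational data: when does one network suffice? arXiv:2609.07077.

\bibitem[van der Vaart(1998)]{vaart1998}
van der Vaart, A.~W. (1998). \emph{Asymptotic Statistics}. Cambridge
University Press.

\bibitem[Witsenhausen(1975)]{witsenhausen1975}
Witsenhausen, H.~S. (1975). On sequences of pairs of dependent random
variables. \emph{SIAM Journal on Applied Mathematics}, 28:100--113.

\bibitem[Zheng et~al.(2006)]{zheng2006}
Zheng, T., Salganik, M.~J., and Gelman, A. (2006). How many people do you know
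in prison? Using overdispersion in count data to estimate social structure in
networks. \emph{Journal of the American Statistical Association},
101:409--423.

\end{thebibliography}

\end{document}
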